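# Principal weighted support vector machines without the linearity condition: sharp bias bounds for growing structural dimension

Claude

*Autonomous unpublished manuscript*

## Summary

The principal weighted support vector machine of Shin et al. (2017) is known to be unbiased for the central subspace when the predictors satisfy the linearity condition. We show that this condition is also necessary if unbiasedness is to hold for every link, and we bound the bias when it fails. With $p$ predictors and $k$ indices, the bias is at most of order $(k/p)^{1/2}$ for most index spaces. For a given link this needs only a fourth-moment condition, which covers all log-concave and many discrete distributions. For smooth independent components, and for log-concave predictors observed with normal error, the bound holds for all links simultaneously. For independent components we also give an explicit bound for every index space in terms of its leverages. The rate is optimal, so the bias vanishes in the sharp range $k=o(p)$, whereas the published approximate linearity bounds require $k=o(\log p)$.

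*Some key words*: Central subspace; Fisher information; Leverage; Linearity condition; Log-concave distribution; Weighted support vector machine.

## 1. Introduction

Let $Y\in\{-1,+1\}$ be a class label and $X\in\mathbb R^p$ a predictor. Sufficient dimension reduction looks for a $p\times k$ matrix $B$, with $k<p$, such that

$$Y\perp\!\!\!\perp X\mid B^{\mathrm T}X. \tag{1}$$

The smallest column space with this property, when it exists, is the central subspace $\mathcal S_{Y|X}$. Many of its estimators are justified by the linearity condition, which says that $E(X\mid B^{\mathrm T}X)$ is linear in $B^{\mathrm T}X$ (Li & Duan, 1989; Li, 1991).

Li et al. (2011) introduced principal support vector machines, and Shin et al. (2017) adapted them to binary responses by varying a class weight $\pi$. Theorem 1 of the latter paper states that, under the linearity condition, the population normal vector $\beta_{0,\pi}$ lies in $\mathcal S_{Y|X}$. Variants with other convex losses are surveyed by Shin et al. (2024). The same condition is assumed in the recent slope consistency theorem of Chang et al. (2026). Li & Dong (2009) and Ma & Zhu (2012) avoid it by changing the estimator.

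The usual defence of the condition is that it holds approximately for most $B$ when $p$ is large (Hall & Li, 1993; Leeb, 2013). The strongest published version known to us is due to Steinberger & Leeb (2018). For independent coordinates with bounded densities and twelfth moments, they bound the probability of a departure from linearity larger than $t$ by $t^{-1}p^{-\tau/6}+Ck/\{(1-\tau)\log p\}$, where $0<\tau<1$. This is informative when $k=o(\log p)$.

Bias bounds under nonelliptical designs go back to Li & Duan (1989) and Duan & Li (1991). Ai et al. (2014) and Goldstein & Wei (2019) bound the bias of $E(YX)$ for independent coordinates and sign or smooth links, and identify the role of the largest coefficient. These results concern a single index.

In this article we remove the linearity condition from Theorem 1 of Shin et al. (2017), leaving the method unchanged. Theorem 1 below shows that the bias is controlled by the departure from linearity in the worst single direction. This can be far smaller than the total departure studied by Hall & Li (1993). Theorems 2–4 then give a bias of order $(k/p)^{1/2}$ for every $k$, with no smoothness assumption on the link. Theorem 5 shows that this order is attained. It also shows that for $p^{1/2}\ll k\ll p$ the bias can vanish while the mean squared departure from linearity diverges.

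For an example, take independent standardized predictors with a common gamma distribution of shape greater than two. Divide them into $k$ groups of size $m$, and let each index be a signed sum over one group. Theorem 2 bounds the bias by a constant times $m^{-1/2}$, whatever the number of groups and however the class probability depends on the indices.

## 2. Bias without the linearity condition

### 2·1. *Population level*

The method is affine equivariant, so we take $E(X)=0$ and $\mathrm{cov}(X)=I_p$ throughout, and $B^{\mathrm T}B=I_k$. Write $U=B^{\mathrm T}X$, $P=BB^{\mathrm T}$ and $Q=I_p-P$. Model (1) says that $\mathrm{pr}(Y=1\mid X)=g(U)$ for a Borel function $g:\mathbb R^k\to[0,1]$, which we call the link. Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_{\mathrm F}$.

For $\pi\in(0,1)$ and $\lambda>0$, the principal weighted support vector machine minimizes

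$$\Lambda_\pi(\alpha,\beta)=\|\beta\|^2+\lambda E\{w_\pi(Y)|1-Y(\alpha+\beta^{\mathrm T}X)|_+\}, \tag{2}$$

where $w_\pi(1)=1-\pi$, $w_\pi(-1)=\pi$ and $|t|_+=\max(t,0)$. The minimizing slope $\beta_{0,\pi}$ is unique. Its bias is $\|Q\beta_{0,\pi}\|$, the distance to $\mathrm{span}(B)$. Our upper bounds apply in particular when $\mathrm{span}(B)=\mathcal S_{Y|X}$. Our lower bounds also bound the distance to $\mathcal S_{Y|X}$, because $\mathcal S_{Y|X}\subseteq\mathrm{span}(B)$.

The linearity condition states that $r(U)=E(QX\mid U)$ vanishes. Define

$$\delta(B)=\sup_{\|v\|=1}E|v^{\mathrm T}r(U)|,\qquad \delta_0(B)=\sup_{\|v\|=1}\ \inf_{a\in\mathbb R,\,b\in\mathbb R^k}E|v^{\mathrm T}r(U)-a-b^{\mathrm T}U|.$$

Since $r(U)$ is centred and uncorrelated with $U$, each quantity is zero exactly when the linearity condition holds.

**Theorem 1.** *Let $X$ be any standardized predictor.*

(i) *For every link, $\pi$ and $\lambda$, we have $\|Q\beta_{0,\pi}\|\leqslant\lambda\delta(B)/4$. The constant $1/4$ cannot be lowered for any $X$ and $B$ with $\delta(B)>0$.*

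(ii) *For every $\pi$ and $\lambda$, there is a link for which*

$$\|Q\beta_{0,\pi}\|\geqslant\frac{\lambda\min(\pi,1-\pi)}{4+\lambda}\,\delta_0(B).$$

*Hence, for any fixed $\pi$ and $\lambda$, $\beta_{0,\pi}\in\mathrm{span}(B)$ for all links if and only if the linearity condition holds.*

Theorem 1 of Shin et al. (2017) is the case $\delta(B)=0$ of part (i). The bound passes to the leading eigenvectors of the candidate matrix $M=H^{-1}\sum_{h=1}^H\beta_{0,\pi_h}\beta_{0,\pi_h}^{\mathrm T}$ for any grid of weights.

**Corollary 1.** *If the columns of $V$ are orthonormal eigenvectors of $M$ with eigenvalues at least $\ell>0$, then $\|QV\|_{\mathrm F}^2\leqslant\lambda^2\delta(B)^2/(16\ell)$.*

Indeed, $M-\ell VV^{\mathrm T}$ is positive semidefinite, so $\ell\|QV\|_{\mathrm F}^2\leqslant\mathrm{tr}(QMQ)$.

### 2·2. *Finite-sample estimation*

Given $n$ independent copies of $(X,Y)$, let $\bar X$ and $\hat\Sigma$ be the sample mean and the sample covariance matrix with divisor $n$. The estimator $\hat\beta_{n,\pi}$ is the slope minimizing

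$$\beta^{\mathrm T}\hat\Sigma\beta+\frac{\lambda}{n}\sum_{i=1}^nw_\pi(Y_i)\big|1-Y_i\{\alpha+\beta^{\mathrm T}(X_i-\bar X)\}\big|_+ .$$

The same coefficient $\delta(B)$ controls its distance to $\mathrm{span}(B)$.

**Proposition 1.** *Let $\varepsilon_n=\|\hat\Sigma-I_p\|$. For every link, $\pi$, $\lambda$ and $n$,*

$$E\{\|Q\hat\beta_{n,\pi}\|\,I(\varepsilon_n\leqslant1/2)\}\leqslant\lambda\{\delta(B)+3(p/n)^{1/2}+E(\varepsilon_n)\}.$$

## 3. Bias in high dimensions

### 3·1. *Independent components*

From now on, $E_B$ denotes the average over $B$ uniformly distributed among $p\times k$ matrices with orthonormal columns, and $E$ holds $B$ fixed. The letter $C$ denotes an absolute constant unless stated otherwise. A random vector $X$ satisfies the Poincaré inequality with constant $K$ if $\mathrm{var}\{h(X)\}\leqslant KE\|\nabla h(X)\|^2$ for all smooth $h$.

*Assumption* 1. The coordinates of $X$ are independent. Each satisfies the Poincaré inequality with constant $K$, and has an absolutely continuous density $f_i$ with Fisher information $\int(f_i')^2/f_i\leqslant J$.

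Examples include logistic and Laplace distributions, finite normal mixtures, and gamma distributions of shape greater than two. By equivariance, the observed predictor may be any invertible affine transformation of such a vector.

Let $P\circ P$ be the matrix with entries $P_{ij}^2$, and put $\eta(B)=\|P\circ P\|^{1/2}$. The row sums of $P\circ P$ are the leverages $P_{ii}$, so $\eta(B)^2\leqslant\max_iP_{ii}$.

**Theorem 2.** *Under Assumption 1, for every $B$ and every square-integrable $\xi(U)$,*

$$\|QE\{X\xi(U)\}\|\leqslant4KJ\,\eta(B)\,[\mathrm{var}\{\xi(U)\}]^{1/2}. \tag{3}$$

*Consequently $\delta(B)\leqslant4KJ\eta(B)$ and, for every link, $\pi$ and $\lambda$,*

$$\|Q\beta_{0,\pi}\|\leqslant\lambda KJ\,\eta(B)\leqslant\lambda KJ\max_iP_{ii}^{1/2}.$$

*Moreover, $E_B\{\eta(B)^2\}\leqslant Ck/p$.*

The bound has no exceptional set of matrices $B$, and it depends on $k$ and $p$ only through $\eta(B)$. In the example of § 1, $\eta(B)=m^{-1/2}$.

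### 3·2. *Dependent predictors*

We consider two further classes of distributions, neither of which requires independent coordinates.

*Assumption* 2. For some $s\in(0,1)$, $X=(1-s)^{1/2}X_0+s^{1/2}Z$. Here $X_0$ is standardized and satisfies the Poincaré inequality with constant $K$, and $Z\sim N_p(0,I_p)$ is independent of $X_0$.

*Assumption* 3. For some $K\geqslant1$, $\mathrm{var}(X^{\mathrm T}AX)\leqslant K\|A\|_{\mathrm F}^2$ for every symmetric matrix $A$.

Every standardized log-concave distribution satisfies the Poincaré inequality with an absolute constant (Bizeul et al., 2026, Theorem 1.1). Thus Assumption 2 covers all log-concave predictors observed with normal error of the stated form.

Assumption 3 is the second-order correlation condition of Bobkov et al. (2020). It follows from the Poincaré inequality, and holds with an absolute constant for log-concave distributions; see also Letwin (2026). It also holds for independent coordinates with $K=\max\{2,\max_iE(X_i^4)\}$, whether or not they have densities.

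**Theorem 3.** *Under Assumption 2, for every $k<p$,*

$$E_B\{\delta(B)^2\}\leqslant\frac{CK^2}{s^2}\,\frac kp .$$

*Hence, for any $\epsilon\in(0,1)$ and all $B$ outside a set of probability at most $\epsilon$, we have $\|Q\beta_{0,\pi}\|\leqslant C\lambda Ks^{-1}\{k/(\epsilon p)\}^{1/2}$ simultaneously for all links, $\pi$ and $\lambda$.*

No such bound on $\delta(B)$ is possible under Assumption 3 alone. If $X$ is discrete, then $U$ determines $X$ for almost every $B$, so that $r(U)=QX$. The bias is nevertheless small when the link is fixed before $B$ is drawn.

**Theorem 4.** *Under Assumption 3, for every $k<p$, link $g$, $\pi$ and $\lambda$, there is a vector $b_\pi\in\mathbb R^k$, not depending on $B$, such that*

$$E_B\|Q\beta_{0,\pi}\|^2\leqslant E_B\|\beta_{0,\pi}-Bb_\pi\|^2\leqslant CK\lambda(1+\lambda)\,\frac kp .$$

### 3·3. *Optimality*

Skewness alone is enough to produce a bias of order $(k/p)^{1/2}$.

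**Theorem 5.** *Suppose that Assumption 1 holds and that the coordinates have a common distribution with $E(X_1^3)\neq0$. Fix $\pi$ and $\lambda$. There are $c>0$ and $p_0$, depending only on that distribution, $\pi$ and $\lambda$, such that the following hold for $p\geqslant p_0$ and $1\leqslant k\leqslant p/2$:*

(i) *for some link not depending on $B$, $E_B\|Q\beta_{0,\pi}\|^2\geqslant ck/p$;*

(ii) *$E_BE\|r(U)\|^2\geqslant ck^2/p$.*

Let each coordinate be the standardized sum of independent standard exponential and standard normal variables. Then Assumptions 1–3 all hold with fixed constants. Part (i) therefore shows that the order $k/p$ is optimal in each of Theorems 2–4, and that $k=o(p)$ cannot be relaxed within the range $k\leqslant p/2$. Part (ii) shows that this range cannot be reached by proving that the linearity condition holds approximately in mean square.

## 4. Discussion

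The bounds on $\delta(B)$ in Theorems 2 and 3 concern the predictor only, so they apply to other first-order methods. For any response satisfying (1) and any slice $S$, the vector $E\{XI(Y\in S)\}$ used in sliced inverse regression is within $\delta(B)/2$ of $\mathrm{span}(B)$.

Like the theorem they extend, our results concern containment in the central subspace and not coverage of it. The bounds are on absolute distance, and Corollary 1 converts them to angles only for eigenvalues that are not too small. For log-concave predictors satisfying neither Assumption 1 nor Assumption 2, we have proved the rate $(k/p)^{1/2}$ for each fixed link. We do not know whether it holds for all links simultaneously throughout the range $k=o(p)$.

## Supplementary material

### S1. *Proofs of Theorem 1 and Proposition 1*

Call $\psi(x,y)=w_\pi(y)y\sigma(x,y)$ a multiplier at $(\alpha,\beta)$ if $\sigma$ is a Borel function into $[0,1]$ that equals $1$ when $y(\alpha+\beta^{\mathrm T}x)<1$ and $0$ when $y(\alpha+\beta^{\mathrm T}x)>1$. A multiplier takes values in $[-\pi,1-\pi]$. We use repeatedly Bessel's inequality $\|E(\psi X)\|^2\leqslant\mathrm{var}(\psi)$.

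**Lemma S1.** *The function (2) has a minimizer $(\alpha,\beta)$ with $|\alpha|\leqslant1+\lambda/4$ and $\|\beta\|\leqslant\lambda/4$. There is a multiplier $\psi$ at this point such that*

$$E(\psi)=0,\qquad2\beta=\lambda E(\psi X). \tag{S1}$$

*If $\psi'$ is a multiplier at any point $(\alpha',\beta')$, then*

$$2\|\beta-\beta'\|^2\leqslant\{\lambda E(\psi'X)-2\beta'\}^{\mathrm T}(\beta-\beta')+\lambda(\alpha-\alpha')E(\psi'). \tag{S2}$$

*Proof.* Let $q=\mathrm{pr}(Y=-1)$. If $\alpha>1+\lambda/4$, then

$$\Lambda_\pi(\alpha,\beta)\geqslant\|\beta\|^2+\lambda\pi q(1+\alpha)-\lambda\pi q^{1/2}\|\beta\|\geqslant\lambda\pi q(1+\alpha-\lambda\pi/4)\geqslant2\lambda\pi q=\Lambda_\pi(1,0).$$

The case $\alpha<-1-\lambda/4$ is symmetric. On the remaining strip $\Lambda_\pi$ is continuous and coercive, so a minimizer exists there.

The subdifferential of the expectation of a finite integrable convex function is the set of expectations of its measurable subgradients (Rockafellar & Wets, 1982). This gives (S1). Since $\mathrm{var}(\psi)\leqslant1/4$, it follows that $\|\beta\|\leqslant\lambda/4$.

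By convexity of the hinge loss, $(\psi-\psi')\{\alpha-\alpha'+(\beta-\beta')^{\mathrm T}X\}\leqslant0$. Taking expectations and using (S1) gives (S2). $\square$

*Proof of Theorem* 1. As in Li & Duan (1989) and Chang et al. (2026), we compare with the solution restricted to $\mathrm{span}(B)$. Apply Lemma S1 to $(U,Y)$. This gives a point $(\alpha',b')$ and a multiplier $\psi'(U,Y)$ with $E(\psi')=0$ and $2b'=\lambda E(\psi'U)$. Put $\beta'=Bb'$. By (1), $E(QX\mid U,Y)=r(U)$, so

$$\lambda E(\psi'X)-2\beta'=\lambda E\{\psi'r(U)\}.$$

Since $r(U)$ is centred and $\psi'$ lies in an interval of length one, $\|E\{\psi'r(U)\}\|\leqslant\delta(B)/2$. Now (S2) gives $\|Q\beta_{0,\pi}\|\leqslant\|\beta_{0,\pi}-\beta'\|\leqslant\lambda\delta(B)/4$.

For the lower bounds, consider a link with $E\{g(U)\}=\pi$, and put $m=E\{Xg(U)\}$. We have $|1-t|_+=1-t+|t-1|_+$ and $E\{w_\pi(Y)Y\mid X\}=g(U)-\pi$. Therefore

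$$\Lambda_\pi(\alpha,\beta)=\lambda E\{w_\pi(Y)\}+\|\beta\|^2-\lambda m^{\mathrm T}\beta+\lambda D(\alpha,\beta),$$

where $D\geqslant0$ and $D(0,\beta)\leqslant E\big||\beta^{\mathrm T}X|-1\big|_+\leqslant\|\beta\|^2/4$. Comparing the minimizer with the point $\{0,2\lambda m/(4+\lambda)\}$ yields

$$\|\beta_{0,\pi}\|^2-\lambda m^{\mathrm T}\beta_{0,\pi}\leqslant-\lambda^2\|m\|^2/(4+\lambda). \tag{S3}$$

Suppose that $v$ attains $\delta(B)>0$. Take $g=I(v^{\mathrm T}r>0)$ and $\pi=E\{g(U)\}$, so that $\|Qm\|\geqslant\delta(B)/2$. By (S3), $\|\beta_{0,\pi}-\lambda m/2\|^2\leqslant\lambda^3\|m\|^2/16$. Hence $\|Q\beta_{0,\pi}\|/\lambda\to\|Qm\|/2\geqslant\delta(B)/4$ as $\lambda\to0$, which completes (i).

For (ii), let $v$ attain $\delta_0(B)$. By the Hahn–Banach theorem in $L_1$, there is a Borel function $\xi$ with

$$|\xi|\leqslant1,\qquad E\{\xi(U)\}=0,\qquad E\{U\xi(U)\}=0,\qquad E\{\xi(U)v^{\mathrm T}r(U)\}=\delta_0(B).$$

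Take $g=\pi+\min(\pi,1-\pi)\xi$. Then $m=Qm$ and $\|m\|\geqslant\min(\pi,1-\pi)\delta_0(B)$. By (S3),

$$\|m\|\,\|Q\beta_{0,\pi}\|\geqslant m^{\mathrm T}\beta_{0,\pi}\geqslant\lambda\|m\|^2/(4+\lambda).\qquad\square$$

*Proof of Proposition* 1. Minimize the sample criterion over $\beta\in\mathrm{span}(B)$. This problem involves only the pairs $(U_i,Y_i)$, so its slope $\beta'$ and multiplier values $\psi_1,\ldots,\psi_n$ can be chosen as measurable functions of these pairs. The optimality conditions are $\sum_i\psi_i=0$ and $Pz=0$, where

$$z=2\hat\Sigma\beta'-\lambda n^{-1}\sum_i\psi_iX_i.$$

Suppose that $\varepsilon_n\leqslant1/2$, and put $d=\hat\beta_{n,\pi}-\beta'$. The argument for (S2) gives $2d^{\mathrm T}\hat\Sigma d\leqslant\|z\|\|d\|$, so $\|Q\hat\beta_{n,\pi}\|\leqslant\|Qz\|$. From $z^{\mathrm T}\beta'=0$ and the Cauchy–Schwarz inequality, $\beta'^{\mathrm T}\hat\Sigma\beta'\leqslant\lambda^2/16$. Thus $\|\beta'\|\leqslant\lambda/2$ and $\|2Q\hat\Sigma\beta'\|\leqslant\lambda\varepsilon_n$.

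Given all the pairs $(U_i,Y_i)$, the vectors $QX_i-r(U_i)$ are independent and centred. Hence

$$E\Big\|n^{-1}\sum_i\psi_i\{QX_i-r(U_i)\}\Big\|\leqslant(p/n)^{1/2}.$$

Finally, symmetrization and contraction (Ledoux & Talagrand, 1991), together with $E\|r(U)\|^2\leqslant p$, give

$$E\Big\|n^{-1}\sum_i\psi_ir(U_i)\Big\|\leqslant E\sup_{\|v\|=1}n^{-1}\sum_i|v^{\mathrm T}r(U_i)|\leqslant\delta(B)+2(p/n)^{1/2}.$$

Adding the three contributions to $\|Qz\|$ proves the result. $\square$

### S2. *A uniform bound for compressed matrices*

For a random matrix $T$ on an auxiliary probability space, unrelated to $B$, let $\|T\|_*^2$ be the mean of $\|T\|_{\mathrm F}^2$ over that space. Let $\langle\cdot,\cdot\rangle_*$ be the associated inner product.

**Lemma S2.** *Let $v\mapsto T_v$ be a linear map from $\mathbb R^p$ to such $p\times p$ matrices, with $\|T_v\|_*\leqslant\|v\|$. Then*

$$E_B\sup_{\|v\|\leqslant1}\|B^{\mathrm T}T_vB\|_*^2\leqslant Ck/p.$$

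*Proof.* The claim is trivial unless $k\leqslant p/4$. Let $G$ and $G'$ be independent $p\times k$ matrices with independent $N(0,1/p)$ entries. Their extreme singular values satisfy $E\{s_{\min}(G)\}\geqslant1-(k/p)^{1/2}\geqslant1/2$ and $E\|G\|^2\leqslant C$ (Davidson & Szarek, 2001).

We may write $G=B(G^{\mathrm T}G)^{1/2}$, with $B$ uniform and independent of $G^{\mathrm T}G$. Since $\|G^{\mathrm T}T_vG\|_*\geqslant s_{\min}(G)^2\|B^{\mathrm T}T_vB\|_*$, it suffices to prove the bound with $G$ in place of $B$.

The mean of $G^{\mathrm T}T_vG$ over $G$ is $p^{-1}\mathrm{tr}(T_v)I_k$, whose squared norm is at most $k/p$. The centred part is the mean over $G'$ of

$$G^{\mathrm T}T_vG-G'^{\mathrm T}T_vG'=G_+^{\mathrm T}T_vG_-+G_-^{\mathrm T}T_vG_+,\qquad G_\pm=(G\pm G')/\sqrt2.$$

The pair $(G_+,G_-)$ is distributed as $(G,G')$. By Jensen's inequality, it remains to bound the mean of $\sup_{\|v\|\leqslant1}\|G^{\mathrm T}T_vG'\|_*^2$.

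This supremum is the largest eigenvalue of $S=\sum_{i,j}S_{ij}$. Here $S_{ij}$ is the positive semidefinite $p\times p$ matrix defined by $v^{\mathrm T}S_{ij}v=\|z_i^{\mathrm T}T_vz_j'\|_*^2$, and $z_i$, $z_j'$ are the columns of $G$, $G'$. Let $E_G$ and $E_{G'}$ integrate out one matrix, and define $S^\circ$ by

$$S=E_G(S)+E_{G'}(S)-E(S)+S^\circ.$$

We have $v^{\mathrm T}E_G(S)v=(k/p)\|T_vG'\|_*^2\leqslant(k/p)\|G'\|^2\|v\|^2$. So the norms of the first two terms have means at most $Ck/p$. The term $-E(S)$ is negative semidefinite.

The remainder $S^\circ$ is the sum of the doubly centred versions of the $S_{ij}$, and these are orthogonal for distinct pairs $(i,j)$. A nonnegative Gaussian quadratic form $q$ satisfies $E(q^2)\leqslant3\{E(q)\}^2$. Applying this twice, and using $E(\mathrm{tr}\,S_{11})=p^{-2}\sum_l\|T_{e_l}\|_*^2\leqslant1/p$, we obtain

$$E\|S^\circ\|_{\mathrm F}^2\leqslant k^2E\|S_{11}\|_{\mathrm F}^2\leqslant k^2E\{(\mathrm{tr}\,S_{11})^2\}\leqslant9k^2/p^2.\qquad\square$$

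### S3. *Proof of Theorem 2*

The combination of score functions, projections and the Poincaré inequality is borrowed from work on the information-theoretic central limit theorem (Johnson & Barron, 2004).

Write $\eta=\eta(B)$. Standardization forces $K,J\geqslant1$, so Bessel's inequality gives (3) if $\eta>1/4$. Assume that $\eta\leqslant1/4$. By density in $L_2$, we may take $\xi$ smooth with compact support.

*Step* 1: *reduction to second derivatives.* Put $h(x)=\xi(B^{\mathrm T}x)$ and $h_i(t)=E\{h(X)\mid X_i=t\}$. Let $c=E\{Xh(X)\}-E\{\nabla h(X)\}$. Since $\nabla h\in\mathrm{span}(B)$, we have $QE\{Xh(X)\}=Qc$.

The coordinate $c_i$ is the covariance of $X_i$ and $h_i(X_i)-X_iE\{h_i'(X_i)\}$. Two applications of the Poincaré inequality give

$$c_i^2\leqslant K\,\mathrm{var}\{h_i'(X_i)\}\leqslant K^2E\{h_i''(X_i)^2\}.$$

Define $A_0=E\{\nabla^2h(X)\}$ and $A_i=E\{\nabla^2h(X)\mid X_i\}-A_0$. Then $h_i''(X_i)=(A_0)_{ii}+(A_i)_{ii}$, and so

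$$\|c\|^2\leqslant K^2\sum_i\big[(A_0)_{ii}^2+E\{(A_i)_{ii}^2\}\big]. \tag{S4}$$

*Step* 2: *the diagonal is controlled by the other entries.* Each of these matrices is symmetric and satisfies $A=PAP$. For any such $A$,

$$\sum_jv_jA_{jj}=\mathrm{tr}\{P\,\mathrm{diag}(v)PA\},\qquad\|P\,\mathrm{diag}(v)P\|_{\mathrm F}^2=v^{\mathrm T}(P\circ P)v.$$

Therefore

$$\sum_jA_{jj}^2\leqslant\eta^2\|A\|_{\mathrm F}^2. \tag{S5}$$

Also $P_{ii}\leqslant\eta$, so $\|Ae_i\|^2=\|APe_i\|^2\leqslant\eta\|A\|_{\mathrm F}^2$. Removing the diagonal, the $i$th row and the $i$th column leaves

$$\sum_{j\neq l;\ j,l\neq i}A_{jl}^2\geqslant(1-2\eta-\eta^2)\|A\|_{\mathrm F}^2\geqslant\tfrac7{16}\|A\|_{\mathrm F}^2. \tag{S6}$$

*Step* 3: *the other entries are controlled by the variance.* Let $\rho_j=-(f_j'/f_j)(X_j)$, which is centred with variance at most $J$. Let $h(X)=\sum_Sh_S$ be the orthogonal decomposition of Hoeffding (1948). Thus $h_S$ depends only on the coordinates in $S$ and has mean zero in each of them. For distinct $i,j,l$, integration by parts in $x_j$ and $x_l$ gives

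$$(A_0)_{jl}=E(h_{\{j,l\}}\rho_j\rho_l),\qquad(A_i)_{jl}=E(h_{\{i,j,l\}}\rho_j\rho_l\mid X_i).$$

Hence $(A_0)_{jl}^2\leqslant J^2E(h_{\{j,l\}}^2)$ and $E\{(A_i)_{jl}^2\}\leqslant J^2E(h_{\{i,j,l\}}^2)$. Combining these bounds with (S4)–(S6),

$$\|c\|^2\leqslant\tfrac{16}7K^2J^2\eta^2\Big\{2\sum_{|S|=2}E(h_S^2)+6\sum_{|S|=3}E(h_S^2)\Big\}\leqslant16K^2J^2\eta^2\,\mathrm{var}\{h(X)\}.$$

This proves (3). Taking $\xi=\mathrm{sign}(v^{\mathrm T}r)$ bounds $\delta(B)$, and Theorem 1 bounds the bias. The last assertion is Lemma S2 with $T_v=\mathrm{diag}(v)$. $\square$

### S4. *Proof of Theorem 3*

We use a second-order Stein kernel, constructed as in Courtade et al. (2019) and Fathi (2021). Let $h$ be smooth with bounded derivatives. Applying the Poincaré inequality twice to $h(x)-x^{\mathrm T}E\{\nabla h(X_0)\}$ gives

$$\big|E\{v^{\mathrm T}X_0h(X_0)\}-v^{\mathrm T}E\{\nabla h(X_0)\}\big|\leqslant K\|v\|\,\|\nabla^2h(X_0)\|_*.$$

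Apply the Riesz representation theorem in the closure of the space of these Hessians. It yields random matrices $T_v$, linear in $v$, with $\|T_v\|_*\leqslant K\|v\|$ and

$$E\{v^{\mathrm T}X_0h(X_0)\}-v^{\mathrm T}E\{\nabla h(X_0)\}=\langle T_v,\nabla^2h(X_0)\rangle_*.$$

For a Borel function $\xi$ with $|\xi|\leqslant1$, define $\xi_s(u)=E[\xi\{(1-s)^{1/2}u+s^{1/2}W\}]$, where $W\sim N_k(0,I_k)$. Then

$$\nabla^2\xi_s(u)=\frac{1-s}{s}E\big[\xi\{(1-s)^{1/2}u+s^{1/2}W\}(WW^{\mathrm T}-I_k)\big].$$

Since $\mathrm{var}(W^{\mathrm T}AW)=2\|A\|_{\mathrm F}^2$ for symmetric $A$, we have $\|\nabla^2\xi_s(u)\|_{\mathrm F}\leqslant\sqrt2/s$.

Let $v$ be orthogonal to $\mathrm{span}(B)$, and take $h(x)=\xi_s(B^{\mathrm T}x)$. Then $v^{\mathrm T}\nabla h=0$, and $v^{\mathrm T}Z$ is independent of $U$. Therefore

$$E\{v^{\mathrm T}X\xi(U)\}=(1-s)^{1/2}\langle B^{\mathrm T}T_vB,\nabla^2\xi_s(B^{\mathrm T}X_0)\rangle_*\leqslant\frac{\sqrt2}{s}\|B^{\mathrm T}T_vB\|_*.$$

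The supremum of the left-hand side over $\xi$ and such unit vectors $v$ is $\delta(B)$. Lemma S2 gives the first assertion. Markov's inequality and Theorem 1 give the second. $\square$

### S5. *Proof of Theorem 4*

**Lemma S3.** *Suppose that Assumption 3 holds, $p\geqslant16$ and $k\leqslant p/2$. For a Borel function $\xi:\mathbb R^k\to[-1,1]$, put*

$$y_0=E\{\xi(U)\},\qquad y=E\{X\xi(U)\},\qquad m_0=E_B(y_0),\qquad m=E_B(B^{\mathrm T}y).$$

*Then $E_B|y_0-m_0|\leqslant CKk^{1/2}/p$ and $E_B\|y-Bm\|^2\leqslant CKk/p$.*

*Proof.* We compute second moments over $B$ using two independent copies of $X$, a device also used by Hall & Li (1993).

*Step* 1: *truncation.* Let $R=\|X\|$, $a=R^2/p-1$ and $\mathcal A=\{|a|\leqslant1/2\}$. Assumption 3 gives $E(a^2)\leqslant K/p$, so $\mathrm{pr}(\mathcal A^c)\leqslant4K/p$. Replacing $\xi(U)$ by $\xi(U)I(\mathcal A)$ changes $y_0$ and $m_0$ by at most $4K/p$. By Bessel's inequality, it changes $y$ and $m$ by at most $(4K/p)^{1/2}$. We make this replacement.

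*Step* 2: *spherical harmonics.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^p$, and let $\bar\omega$ consist of its first $k$ coordinates. Let $F_\ell(R)$ be the component of degree $\ell$ in the spherical harmonic expansion of $\omega\mapsto\xi(R\bar\omega)$. In $L_2$ of the sphere, $\sum_\ell\|F_\ell(R)\|^2\leqslant1$.

Let $X'$ be an independent copy of $X$, with primes marking the corresponding quantities, and put $t=X^{\mathrm T}X'/(RR')$. The Funk–Hecke formula (Müller, 1966) gives

$$E_B(y_0^2)=\sum_{\ell\geqslant0}E(\Gamma_\ell),\qquad E_B\|y\|^2=\sum_{\ell\geqslant0}E(\Gamma_\ell X^{\mathrm T}X'), \tag{S7}$$

where $\Gamma_\ell=I(\mathcal A\cap\mathcal A')\langle F_\ell(R),F_\ell(R')\rangle L_\ell(t)$. Here $L_\ell$ is the Legendre polynomial in dimension $p$, so that

$$L_0=1,\qquad L_1=t,\qquad L_2=\frac{pt^2-1}{p-1},\qquad L_3=\frac{(p+2)t^3-3t}{p-1}.$$

Laplace's representation is $L_\ell(t)=E[\{t+\mathrm i(1-t^2)^{1/2}\zeta\}^\ell]$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The number in braces has squared modulus at most $\min(1,t^2+\zeta^2)$. Hence

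$$\sup_{\ell\geqslant q}|L_\ell(t)|\leqslant C(|t|^q+p^{-q/2})\qquad(q=3,4). \tag{S8}$$

Put $\phi_\ell=I(\mathcal A)(p^{1/2}/R)^\ell F_\ell(R)$. For $\ell\leqslant3$ its norm is bounded by an absolute constant.

*Step* 3: *dependence on the radius.* For Hilbert space-valued $\phi$, write $\mathrm{var}(\phi)=E\|\phi-E\phi\|^2$. We claim that

$$\mathrm{var}(\phi_0)+\mathrm{var}(\phi_1)\leqslant CKk/p. \tag{S9}$$

For fixed $R$, the density $f_R$ of $R\bar\omega$ is proportional to $R^{-k}|1-\|u\|^2/R^2|_+^{(p-k-2)/2}$. Its score for $\log R$ is distributed as $(p-k-2)\chi_k^2/\chi_{p-k}^2-k$, with independent chi-squared variables. The variance of the score is $2k(p-2)/(p-k-4)\leqslant8k$. With $R_0=p^{1/2}$, it follows that

$$\|f_R^{1/2}-f_{R_0}^{1/2}\|_{L_2}\leqslant(2k)^{1/2}|\log(R/R_0)|.$$

On $\mathcal A$, we have $\phi_0=\int\xi f_R$, and $\phi_1$ is isometrically identified with the vector $pR^{-2}\int u\xi(u)f_R(u)\,\mathrm du$. Every unit linear form in $u$ has second moment $R^2/p$ under $f_R$. By the Cauchy–Schwarz inequality, $\phi_0$ and $\phi_1$ therefore differ from their values at $R_0$ by at most $Ck^{1/2}|a|$. The same bound is trivial off $\mathcal A$. This proves (S9).

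*Step* 4: *moment bounds.* Give tensor products their Hilbert–Schmidt norms. Applying Bessel's inequality and Assumption 3 to each coordinate of $\phi$ gives

$$\|E(\phi\otimes X)\|^2\leqslant\mathrm{var}(\phi),\qquad\|E\{\phi\otimes(XX^{\mathrm T}-I_p)\}\|^2\leqslant KE\|\phi\|^2.$$

The second bound also holds with the traceless part $N=XX^{\mathrm T}-R^2I_p/p$ in place of $XX^{\mathrm T}-I_p$. Applying it to $\phi_\ell\otimes X$ shows that, for $\ell\leqslant3$,

$$\|E(\phi_\ell\otimes X^{\otimes3})\|^2\leqslant2KE(\|\phi_\ell\|^2R^2)+2p\,\mathrm{var}(\phi_\ell)\leqslant CKp.$$

Assumption 3 also gives $E\{(X^{\mathrm T}X')^4\mid X'\}\leqslant(K+1)R'^4$, so $E\{t^4I(\mathcal A\cap\mathcal A')\}\leqslant CK/p^2$.

*Step* 5: *summation.* We use the identity $E\{\langle\phi,\phi'\rangle(X^{\mathrm T}X')^j\}=\|E(\phi\otimes X^{\otimes j})\|^2$. It implies that the lower-order terms of $L_2$ and $L_3$ make nonpositive contributions to (S7).

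In the first series of (S7), $E(\Gamma_0)=m_0^2$, while

$$E(\Gamma_1)=\frac{\|E(\phi_1\otimes X)\|^2}p\leqslant\frac{CKk}{p^2},\qquad E(\Gamma_2)=\frac{\|E(\phi_2\otimes N)\|^2}{p(p-1)}\leqslant\frac{CK}{p^2},$$

$$E(\Gamma_3)\leqslant\frac{C\|E(\phi_3\otimes X^{\otimes3})\|^2}{p^3}\leqslant\frac{CK}{p^2}.$$

By (S8), the terms with $\ell\geqslant4$ total at most $CK/p^2$. Hence $E_B\{(y_0-m_0)^2\}\leqslant CKk/p^2$, which proves the first assertion.

In the second series, the term with $\ell=0$ is $\|E(\phi_0X)\|^2\leqslant CKk/p$. Since $m=E(R^2\phi_1)/p$, the term with $\ell=1$ is

$$p^{-1}\|E(\phi_1\otimes XX^{\mathrm T})\|^2=\|m\|^2+p^{-1}\|E(\phi_1\otimes N)\|^2\leqslant\|m\|^2+CK/p.$$

The term with $\ell=2$ is at most $Cp^{-2}\|E(\phi_2\otimes X^{\otimes3})\|^2\leqslant CK/p$. By (S8), the remaining terms total at most

$$CpE\{t^4I(\mathcal A\cap\mathcal A')\}+Cp^{-3/2}E|X^{\mathrm T}X'|\leqslant CK/p.$$

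The second assertion follows because $E_B\|y-Bm\|^2=E_B\|y\|^2-\|m\|^2$. $\square$

*Proof of Theorem* 4. Consider the joint distribution of $(U,Y)$ when $B$ is uniform and independent of $X$. Under it $U$ is standardized. Lemma S1 supplies a minimizer $(\alpha',b_\pi)$ and a multiplier $\psi'(u,y)$ for this distribution, neither depending on $B$. Since $\|\beta_{0,\pi}-Bb_\pi\|\leqslant\lambda/2$, we may assume that $p\geqslant16$ and $k\leqslant p/2$.

Apply Lemma S3 to $\xi(u)=g(u)\psi'(u,1)+\{1-g(u)\}\psi'(u,-1)$. By (S1), $m_0=0$ and $m=2b_\pi/\lambda$.

For each $B$, $\psi'(B^{\mathrm T}x,y)$ is a multiplier at $(\alpha',Bb_\pi)$. With $d=\beta_{0,\pi}-Bb_\pi$, inequality (S2) and the bound on the intercepts give

$$2\|d\|^2\leqslant\lambda\|y-Bm\|\,\|d\|+\lambda(2+\lambda/2)|y_0|.$$

Thus $\|d\|^2\leqslant\lambda^2\|y-Bm\|^2/4+\lambda(2+\lambda/2)|y_0|$. Averaging over $B$ completes the proof. $\square$

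### S6. *Proof of Theorem 5*

In this section constants may depend on the coordinate distribution, $\pi$ and $\lambda$. The Poincaré inequality implies that all moments are finite, so Assumption 3 holds. Put $\gamma=E(X_1^3)$.

We use two facts about uniform $B$. First, $P_{11}$ has the beta distribution with parameters $k/2$ and $(p-k)/2$. Second, changing the sign of a row of $B$ preserves its distribution. Hence $E_B(P_{ii}P_{jj}P_{ij})=E_B(P_{ij}^3)=0$ for $i\neq j$.

*Part* (i). Suppose first that $k/p\leqslant c_0$, where $c_0\leqslant1/120$ is chosen below. Let $T=(\|U\|^2-k)/k^{1/2}$. Independent centred coordinates with bounded eighth moments satisfy $E\{(X^{\mathrm T}AX-\mathrm{tr}\,A)^4\}\leqslant C\|A\|_{\mathrm F}^4$ when standardized (Whittle, 1960). Hence $E(T^4)\leqslant C$ for every $B$.

Let $T_L$ be $T$ clipped to $[-L,L]$, and define

$$\xi(U)=\frac{T_L-E_BE(T_L)}{2L},\qquad g=\pi+\kappa\xi,\qquad\kappa=\min(\pi,1-\pi).$$

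This link does not depend on $B$. It is even, so the vector $b_\pi$ constructed in § S5 is zero by uniqueness of the slope. In the notation of Lemma S3, $m_0=0$.

Let $d=(P_{11},\ldots,P_{pp})^{\mathrm T}$. Then $E(XT)=\gamma d/k^{1/2}$ and $\|d\|^2\geqslant k^2/p$, while $E_B(d^{\mathrm T}Pd)=pE_B(P_{11}^3)\leqslant15k^3/p^2$. Apply Markov's inequality to this bound and to those of Theorem 2, Theorem 4 and Lemma S3. With probability at least $1/2$ over $B$,

$$\|Qd\|^2\geqslant k^2/(2p),\qquad\eta(B)^2+\|\beta_{0,\pi}\|^2+|y_0|\leqslant Ck/p, \tag{S10}$$

where $C$ does not depend on $L$.

Since $E\{(T-T_L)^2\}\leqslant C/L^2$, inequality (3) shows that on the event (S10)

$$2L\|Qy\|\geqslant(|\gamma|/\sqrt2-C/L)(k/p)^{1/2}.$$

Fix $L$ large enough that this gives $\|Qy\|\geqslant c(k/p)^{1/2}$.

Write the multiplier in (S1) as $\psi=w_\pi(Y)Y-\chi$. Then $|\chi|\leqslant1$, $Y\chi\geqslant0$, and $\chi=0$ unless $Y(\alpha+\beta_{0,\pi}^{\mathrm T}X)\geqslant1$. The equations (S1) become

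$$E(\chi)=\kappa y_0,\qquad2\beta_{0,\pi}=\lambda\{\kappa y-E(\chi X)\}.$$

If $\alpha\geqslant0$, then $\chi<0$ implies $\beta_{0,\pi}^{\mathrm T}X\leqslant-1$, an event of probability at most $C\|\beta_{0,\pi}\|^4$. Therefore $E|\chi|\leqslant|y_0|+C\|\beta_{0,\pi}\|^4$. If $\alpha<0$, the same bound follows by considering the event $\chi>0$.

By Hölder's inequality and (S10), $\|E(\chi X)\|\leqslant C(E|\chi|)^{3/4}\leqslant C(k/p)^{3/4}$. For small enough $c_0$, we conclude that $\|Q\beta_{0,\pi}\|\geqslant c(k/p)^{1/2}$ on the event (S10).

If $c_0p<k\leqslant p/2$, apply this construction to the first $k'=\lfloor c_0p\rfloor$ columns of $B$, which is possible for $p\geqslant1/c_0$. Let $Q'$ project onto their orthogonal complement. Given those columns, the mean of $\|Q\beta_{0,\pi}\|^2$ is $\{(p-k)/(p-k')\}\|Q'\beta_{0,\pi}\|^2\geqslant\|Q'\beta_{0,\pi}\|^2/2$. This proves (i).

*Part* (ii). For $v=Qe_l$ and symmetric $A$,

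$$\mathrm{cov}\{e_l^{\mathrm T}r(U),U^{\mathrm T}AU\}=\gamma\,\mathrm{tr}\{B^{\mathrm T}\mathrm{diag}(v)BA\}.$$

Take $A=B^{\mathrm T}\mathrm{diag}(v)B$. The Cauchy–Schwarz inequality and Assumption 3 give $E[\{e_l^{\mathrm T}r(U)\}^2]\geqslant c\,v^{\mathrm T}(P\circ P)v$. Summing over $l$,

$$E\|r(U)\|^2\geqslant c\,\mathrm{tr}\{Q(P\circ P)\}=c\Big(\sum_iP_{ii}^2-\sum_{i,j}P_{ij}^3\Big).$$

The quantity in parentheses has mean

$$pE_B\{P_{11}^2(1-P_{11})\}=\frac{k(k+2)(p-k)}{(p+2)(p+4)},$$

which is at least a constant times $k^2/p$ for $k\leqslant p/2$. $\square$

## References

Ai, A., Lapanowski, A., Plan, Y. & Vershynin, R. (2014). One-bit compressed sensing with non-Gaussian measurements. *Lin. Algeb. Applic.* **441**, 222–39.

Bizeul, P., Klartag, B. & Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. G., Chistyakov, G. P. & Götze, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *Ann. Prob.* **48**, 1202–19.

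Chang, Y., Park, J. Y. & Yan, G. (2026). Using SVM to estimate and predict binary choice models. arXiv:2601.22659.

Courtade, T. A., Fathi, M. & Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. Henri Poincaré Prob. Statist.* **55**, 777–90.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, pp. 317–66.

Duan, N. & Li, K.-C. (1991). A bias bound for least squares linear regression. *Statist. Sinica* **1**, 127–36.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.* **256**, 241–58.

Goldstein, L. & Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Info. Infer.* **8**, 125–59.

Hall, P. & Li, K.-C. (1993). On almost linearity of low-dimensional projections from high-dimensional data. *Ann. Statist.* **21**, 867–89.

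Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Johnson, O. & Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Prob. Theory Rel. Fields* **129**, 391–409.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41**, 464–83.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Li, B., Artemiou, A. & Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *Ann. Statist.* **39**, 3182–210.

Li, B. & Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* **37**, 1272–98.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction (with Discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

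Li, K.-C. & Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–52.

Ma, Y. & Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

Müller, C. (1966). *Spherical Harmonics*. Berlin: Springer.

Rockafellar, R. T. & Wets, R. J.-B. (1982). On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics* **7**, 173–82.

Shin, J., Shin, S. J. & Artemiou, A. (2024). The R package psvmSDR: A unified algorithm for sufficient dimension reduction via principal machines. arXiv:2409.01547.

Shin, S. J., Wu, Y., Zhang, H. H. & Liu, Y. (2017). Principal weighted support vector machines for sufficient dimension reduction in binary classification. *Biometrika* **104**, 67–81.

Steinberger, L. & Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565–91.

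Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Prob. Applic.* **5**, 302–5.
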